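# Short Proofs for Subspace Recovery from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Feldman, Hu and Talwar (2022) determined the optimal error for recovering a subspace that contains the means of $n$ users, when each user supplies at least two samples and the noise may be non-spherical and user-dependent. We give short, self-contained proofs of their upper and lower bounds in full generality. For the upper bound, the estimator's matrix is affine in each sample, which reduces the noise analysis to one Gaussian integral. For the lower bound, one integration by parts on a sphere bounds the success probability of any estimator. No packing, KL divergence or Fano inequality is needed, and the lower bound has explicit constants.

## 1 Introduction

We consider $n$ users whose means $\mu_1,\dots,\mu_n\in\mathbb R^d$ lie in an unknown $k$-dimensional subspace $\Gamma$. User $i$ provides $m_i$ noisy observations $x_{ij}=\mu_i+z_{ij}$, and the task is to estimate $\Gamma$. In applications such as federated learning, users differ in how much data they hold and in the size and shape of their noise.

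One observation per user is not enough, because the noise covariance can cancel the anisotropy of the signal. Two are enough, because $\mathbb E[x_{i1}x_{i2}^{\mathsf T}]=\mu_i\mu_i^{\mathsf T}$ for any independent centered noise. Duchi et al. (2022) therefore estimate $\Gamma$ by the span $\hat\Gamma$ of the top $k$ eigenvectors of

$$
A=\sum_{i=1}^n\frac{w_i}{m_i(m_i-1)}\sum_{j\ne \ell}x_{ij}x_{i\ell}^{\mathsf T},\qquad w_i\ge 0. \tag{1}
$$

Their main result is that this estimator, suitably weighted, is optimal up to a constant factor. The result has three parts: an upper bound for fixed means, an upper bound for random means, and a matching lower bound (their Theorems 3.1, 3.4 and 3.7). We reprove all three. We do not treat their separate extension to linear regression.

### 1.1 Our contributions

**PCA: Upper Bounds.** The original proof splits $A-\mathbb E A$ into a signal–noise part and two noise–noise parts, and proves a matrix concentration bound for each. We leave the matrix whole. Since (1) has no terms with $j=\ell$, the form $u^{\mathsf T}Au$ is affine in each observation. Its moment generating function is therefore dominated by the one for spherical Gaussian noise, which is explicit. This also explains why irregular noise costs nothing. For random means, a deterministic inequality replaces a further random matrix estimate in the original proof.

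**PCA: Lower Bound.** This is the larger simplification. The original proof passes through three graphical models, imports a local packing of the Grassmannian, computes a KL divergence using principal angles, bounds a mutual information, and applies Fano's inequality. We instead reveal all but one direction of $\Gamma$ and write down the posterior density of the last direction. An integration by parts bounds the posterior mass of any cap by the expected norm of the gradient of the log-density. The second moment of that gradient takes one line to compute.

Beyond linear algebra and basic properties of Gaussian and Haar measure, we use only the volume bound for nets and the divergence theorem.

### 1.2 Related Work

The estimator, the weights and the three theorems are due to Duchi et al. (2022), whose proofs are the only earlier ones we know. We keep two elements of their approach. One is the standard route to an upper bound through eigenvector perturbation and a net. The other is their idea of hiding a direction orthogonal to the means of the $k-1$ most informative users.

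Gaussian comparison for quadratic forms is familiar from proofs of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The coordinate-by-coordinate replacement used here appears in Ziemann (2025). We apply it to the uncentered statistic, which handles the linear and quadratic noise terms together.

Our lower bound follows the integration-by-parts principle behind the van Trees inequality (Gill and Levit, 1995). That inequality has been extended to manifolds by Jupp (2010) and to $L_q$ losses by Chen and Özgür (2024). The closest work is Wahl (2021), who proves a version for principal subspaces under the Haar prior. These results bound an expected loss. That alone does not give the bound in probability needed here, since rare large errors could account for the expectation. We obtain a probability by using a bounded test field, a truncated spherical version of the field $x/\|x\|_2$ from the classical proof of Hardy's inequality in $L^1$. Duchi and Wainwright (2013) give another way to avoid packings, based on volume ratios and mutual information.

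### 1.3 Paper Organization

Section 2 fixes notation and records the standard tools. Section 3 states the theorems and the two lemmas that drive them. The appendices contain the remaining proofs, including those of the standard tools.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Euclidean norm, and $\mathbb O_{d,k}$ for the set of $d\times k$ matrices with orthonormal columns. Throughout, $1\le k<d$, and $P$ is the orthogonal projection onto $\Gamma$.

**Maximum Principal Angle.** The maximum principal angle $\theta$ between $k$-dimensional subspaces $\Gamma$ and $\hat\Gamma$ is given by

$$
\sin\theta=\max\{\|(I-P)\hat u\|_2:\ \hat u\in\hat\Gamma,\ \|\hat u\|_2=1\}.
$$

We need only an easy case of the theorem of Davis and Kahan (1970). Let $M\succeq0$ have range $\Gamma$ and $k$-th largest eigenvalue $\sigma_k^2$. If $\hat\Gamma$ is spanned by the top $k$ eigenvectors of a symmetric matrix $A$, then

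$$
\sin\theta\le 2\|A-M\|/\sigma_k^2. \tag{2}
$$

To see this, assume $\|A-M\|\le\sigma_k^2/2$, as otherwise (2) is trivial. Write $A\hat U=\hat U\Lambda$ for the top $k$ eigenpairs. The min–max principle gives $\Lambda\succeq(\sigma_k^2/2)I$, and (2) follows from $(I-P)\hat U=(I-P)(A-M)\hat U\Lambda^{-1}$.

**Sub-Gaussian distributions.** A centered real variable $y$ is *$\eta$-sub-Gaussian* if $(\mathbb E|y|^q)^{1/q}\le\eta\sqrt q$ for all $q\ge1$. A centered vector is $\eta$-sub-Gaussian if its inner product with every unit vector is. Such a variable $y$ satisfies

$$
\log\mathbb E e^{\lambda y}\le 8\eta^2\lambda^2\qquad(\lambda\in\mathbb R), \tag{3}
$$

$$
\log\mathbb E e^{\lambda(y^2-\mathbb Ey^2)}\le 60\eta^4\lambda^2\qquad(11\eta^2|\lambda|\le1). \tag{4}
$$

We pass from scalars to matrices by the usual net argument.

**Lemma 2.1.** *Let $B$ be a random symmetric operator on an $r$-dimensional Euclidean space, and let $\nu,b\ge0$. Suppose $\log\mathbb E e^{\lambda u^{\mathsf T}Bu}\le\nu\lambda^2$ whenever $\|u\|_2=1$ and $b|\lambda|\le1$. Then for $\delta\in(0,1/2)$, with probability at least $1-\delta$,*

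$$
\|B\|=O\Big(\sqrt{\nu\,(r+\log(1/\delta))}+b\,(r+\log(1/\delta))\Big).
$$

Appendix A proves (3), (4) and Lemma 2.1.

## 3 Principal Component Analysis

The data are $x_{ij}=\mu_i+z_{ij}$ for $1\le i\le n$ and $1\le j\le m_i$. For the upper bounds, we assume that $m_i\ge2$ and that, given the means, the $z_{ij}$ are independent, centered and $\eta_i$-sub-Gaussian. Their laws are otherwise arbitrary and may depend on $i$, $j$ and the means. For $\delta\in(0,1/2)$, put

$$
\tau_i=\frac{\eta_i^2}{m_i},\qquad M=\sum_{i=1}^n w_i\mu_i\mu_i^{\mathsf T},\qquad D=d+\log(1/\delta).
$$

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $M$.

### 3.1 Fixed User-Specific Means

**Theorem 3.1** (Duchi et al., Theorem 3.1). *Let $\mu_1,\dots,\mu_n\in\Gamma$ be deterministic with $\sigma_k>0$, and put $\xi^2=\|\sum_i w_i^2\tau_i\mu_i\mu_i^{\mathsf T}\|$. With probability at least $1-\delta$, the estimator defined by (1) satisfies*

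$$
\sin\theta=O\Bigg(\sigma_k^{-2}\sqrt{D\Big(\xi^2+\sum_{i=1}^n w_i^2\tau_i^2\Big)}+\sigma_k^{-2}D\max_i w_i\tau_i\Bigg).
$$

The proof rests on the following estimate for a single user in a single direction.

**Lemma 3.2.** *Let $m\ge2$, and let $x_1,\dots,x_m$ be independent real variables with $\mathbb E e^{s(x_j-a)}\le e^{mvs^2/2}$ for all $s\in\mathbb R$. Put $T=\frac1{m(m-1)}\sum_{j\ne\ell}x_jx_\ell$. Then*

$$
\log\mathbb E e^{\lambda(T-a^2)}\le4\lambda^2(a^2v+v^2)\qquad\text{whenever }4v|\lambda|\le1.
$$

Summing this bound over users gives the hypothesis of Lemma 2.1 for $A-M$. Appendix B proves the lemma and the theorem.

### 3.2 Sub-Gaussian User-Specific Means

**Assumption 3.1.** The means are independent, centered, supported on $\Gamma$, and $K\sigma$-sub-Gaussian, where $\sigma>0$ and $K=O(1)$. Each $\mathbb E[\mu_i\mu_i^{\mathsf T}]$ has $k$-th largest eigenvalue at least $\sigma^2$.

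**Definition 3.1.** Put

$$
\gamma_i=\Big(\frac{\tau_i}{\sigma^2}+\frac{\tau_i^2}{\sigma^4}\Big)^{-1}=\frac{\sigma^4}{\tau_i(\sigma^2+\tau_i)},
$$

and order the users so that $\gamma_1\ge\dots\ge\gamma_n$. Let

$$
\gamma_i'=\min\{\gamma_i,\gamma_k\},\qquad G=\sum_{i=1}^n\gamma_i',\qquad J=\sum_{i=k}^n\gamma_i.
$$

**Assumption 3.2.** $G\ge C_*(k+\log(1/\delta))\gamma_k$, where $C_*\ge2$ is a sufficiently large constant depending only on $K$.

**Theorem 3.3** (Duchi et al., Theorem 3.4). *Under Assumptions 3.1 and 3.2, take $w_i=\gamma_i'/G$. With probability at least $1-\delta$,*

$$
\sin\theta=O\big(\sqrt{D/G}\big).
$$

The proof is in Appendix C. It needs no separate probabilistic bound on $\xi$, because $\xi^2\le\sigma_1^2\max_iw_i\tau_i$ always holds.

### 3.3 Lower Bound

**Theorem 3.4** (Duchi et al., Theorem 3.7, in explicit form). *Let $k\le n$, $m_i\ge1$ and $\sigma,\eta_i>0$. Draw $U$ from Haar measure on $\mathbb O_{d,k}$ and let $\Gamma=\operatorname{col}(U)$. Given $U$, draw all $\mu_i\sim N(0,\sigma^2UU^{\mathsf T})$ and $z_{ij}\sim N(0,\eta_i^2I)$ independently. Every possibly randomized estimator that outputs a $k$-dimensional subspace $\hat\Gamma$ satisfies*

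$$
\Pr[\sin\theta\le t]\le\frac{t}{1-t^2}\left(\frac1{d-k}+\sqrt{\frac J{d-k}}\right)\qquad(0\le t<1). \tag{5}
$$

*In particular, if $t\ge0$ and $\delta\in[0,1/2)$ satisfy $\Pr[\sin\theta\le t]\ge1-\delta$, then*

$$
t\ge\frac3{16}\min\left\{1,\sqrt{\frac{d-k}{J}}\right\}. \tag{6}
$$

The original statement has an extra factor $1-\delta\le1$ under the square root, so (6) implies it. Under Assumption 3.2 we have $G\ge J=G-(k-1)\gamma_k\ge G/2$. Theorems 3.3 and 3.4 therefore match when $\delta=\Theta(1)$ and $d\ge(1+\Omega(1))k$.

The proof uses the fact that a density on a sphere can concentrate near an axis only if its logarithm has a large gradient. From here on, $\nabla$, $\operatorname{div}$ and $\Delta$ denote the gradient, divergence and Laplacian of the sphere.

**Lemma 3.5.** *Let $u$ have a smooth positive density $f$ on the unit sphere of $\mathbb R^{p+1}$, where $p\ge1$. For every fixed unit vector $\hat u\in\mathbb R^{p+1}$ and every $t\in(0,1)$,*

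$$
\frac{p(1-t^2)}{t}\,\Pr\big[1-\langle\hat u,u\rangle^2\le t^2\big]\le1+\mathbb E\|\nabla\log f(u)\|_2.
$$

Appendix D proves the lemma. Appendix E applies it with $p=d-k$ to the posterior of one direction of $\Gamma$. For that posterior, the average of $\|\nabla\log f(u)\|_2^2$ is exactly $pJ$.

## Appendix A. Basic Facts and Concentration Inequalities

The arguments in this appendix are standard; see Vershynin (2018, Chapters 2 and 4).

*Proof of (3).* Let $y'$ be an independent copy of $y$. By Jensen's inequality, the symmetry of $y-y'$, and $(2q)!\ge q^qq!$,

$$
\mathbb Ee^{\lambda y}\le\mathbb Ee^{\lambda(y-y')}\le1+\sum_{q\ge1}\frac{(8q\eta^2\lambda^2)^q}{(2q)!}\le e^{8\eta^2\lambda^2}.\qquad\square
$$

*Proof of (4).* We have $\mathbb Ey^{2q}\le(2q\eta^2)^q\le q!\,(2e\eta^2)^q$ and $2e\eta^2|\lambda|\le1/2$. Hence

$$
\mathbb Ee^{\lambda y^2}\le1+\lambda\mathbb Ey^2+\sum_{q\ge2}(2e\eta^2|\lambda|)^q\le\exp\big(\lambda\mathbb Ey^2+60\eta^4\lambda^2\big).\qquad\square
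$$

*Proof of Lemma 2.1.* By taking limits, assume $\nu,b>0$. The unit sphere has a $1/4$-net $\mathcal N$ with at most $9^r$ points (Vershynin, 2018, Corollary 4.2.13). Moving a unit vector to the nearest net point changes $u^{\mathsf T}Bu$ by at most $\|B\|/2$, so $\|B\|\le2\max_{u\in\mathcal N}|u^{\mathsf T}Bu|$.

Put $L=\log(2\cdot9^r/\delta)$ and $\lambda=\min\{\sqrt{L/\nu},1/b\}$. Markov's inequality gives $\Pr[|u^{\mathsf T}Bu|>\nu\lambda+L/\lambda]\le2e^{-L}$ for each $u\in\mathcal N$. Since $\nu\lambda+L/\lambda\le2\sqrt{\nu L}+bL$, a union bound finishes the proof. $\square$

## Appendix B. Proof of Theorem 3.1

*Proof of Lemma 3.2.* With the other variables held fixed, $\lambda T$ is an affine function of $x_j$. By the hypothesis, replacing $x_j$ with an independent $N(a,mv)$ variable cannot decrease $\mathbb Ee^{\lambda T}$. Doing this for $j=1,\dots,m$, we may assume that the $x_j$ are i.i.d. $N(a,mv)$.

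Let $y=Rx/\sqrt m$, where $R$ is an orthogonal matrix with first row $(1,\dots,1)/\sqrt m$. Then $y_1\sim N(a,v)$ and $y_2,\dots,y_m\sim N(0,v)$ are independent. Since $\sum_jx_j=my_1$ and $\sum_jx_j^2=m\sum_jy_j^2$,

$$
T-a^2=(y_1^2-a^2-v)-\frac1{m-1}\sum_{j=2}^m(y_j^2-v).
$$

For $4v|\lambda|\le1$, the Gaussian integral gives

$$
\log\mathbb Ee^{\lambda(y_1^2-a^2-v)}=\frac{2\lambda^2a^2v}{1-2\lambda v}-\lambda v-\frac12\log(1-2\lambda v)\le4\lambda^2a^2v+2\lambda^2v^2,
$$

where we used $-z-\log(1-z)\le z^2$ for $|z|\le1/2$. The same formula, with $a=0$ and $-\lambda/(m-1)$ in place of $\lambda$, shows that $y_2,\dots,y_m$ together contribute at most $2\lambda^2v^2/(m-1)\le2\lambda^2v^2$. $\square$

*Proof of Theorem 3.1.* Fix a unit vector $u$. By (3), Lemma 3.2 applies to $\langle u,x_{i1}\rangle,\dots,\langle u,x_{im_i}\rangle$ with $a=\langle u,\mu_i\rangle$ and $v=16\tau_i$. The users are independent, so for $64|\lambda|\max_iw_i\tau_i\le1$,

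$$
\log\mathbb Ee^{\lambda u^{\mathsf T}(A-M)u}\le4\lambda^2\sum_iw_i^2\big(16\tau_i\langle u,\mu_i\rangle^2+256\tau_i^2\big)\le1024\,\lambda^2\Big(\xi^2+\sum_iw_i^2\tau_i^2\Big).
$$

Apply Lemma 2.1 to $A-M$ and substitute the result into (2). $\square$

## Appendix C. Proof of Theorem 3.3

Put $w_*=\max_iw_i=\gamma_k/G$. The weights sum to one, so $\sum_iw_i^2\le w_*$. By (4) and independence, Lemma 2.1 applies to $M-\mathbb EM$ on $\Gamma$ with $\nu=60K^4\sigma^4w_*$ and $b=11K^2\sigma^2w_*$. Assumption 3.2 says that $w_*(k+\log(1/\delta))\le1/C_*$. Thus, for large enough $C_*$, with probability at least $1-\delta/2$,

$$
\|M-\mathbb EM\|=O\big(K^2\sigma^2/\sqrt{C_*}\big)\le\sigma^2/2.
$$

The eigenvalues of $\mathbb EM$ on $\Gamma$ lie in $[\sigma^2,2K^2\sigma^2]$. On this event, therefore, $\sigma_k^2\ge\sigma^2/2$ and $\sigma_1^2=O(\sigma^2)$.

Since $w_i\le\gamma_i/G$, we have $w_i\tau_i\le\sigma^2/G$ and $w_i\tau_i^2\le\sigma^4/G$. It follows that

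$$
\xi^2\le\frac{\sigma^2\sigma_1^2}{G},\qquad\sum_iw_i^2\tau_i^2\le\frac{\sigma^4}{G}.
$$

Apply Theorem 3.1 conditionally on the means, with failure probability $\delta/2$. With overall probability at least $1-\delta$, it gives $\sin\theta=O(\sqrt{D/G}+D/G)$. This proves the theorem when $D\le G$. When $D>G$, use $\sin\theta\le1$. $\square$

## Appendix D. Proof of Lemma 3.5

Write $c=\langle\hat u,u\rangle$ and $s=\sqrt{1-c^2}$. On the sphere, $\nabla c=\hat u-cu$ has norm $s$, and $\Delta c=-pc$. Define the tangent field

$$
F=\varphi(c)\,\nabla c,\qquad\varphi(c)=\frac{c}{\max\{t,s\}}.
$$

It is Lipschitz and satisfies $\|F\|_2\le1$. We have $\varphi'(c)=1/t$ where $s<t$, and $\varphi'(c)=1/s^3$ where $s>t$. Therefore

$$
-\operatorname{div}F=pc\,\varphi(c)-s^2\varphi'(c)=
\begin{cases}
(pc^2-s^2)/t\ \ge\ p(1-t^2)/t-1,& s<t,\\[2pt]
(pc^2-1)/s\ \ge\ -s\ \ge\ -1,& s>t.
\end{cases}
$$

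The set $\{s=t\}$ has measure zero. The field $fF$ is Lipschitz and the sphere has no boundary, so $\int\operatorname{div}(fF)=0$. Hence

$$
\frac{p(1-t^2)}t\Pr[s\le t]-1\le\mathbb E[-\operatorname{div}F]=\mathbb E\langle F,\nabla\log f\rangle\le\mathbb E\|\nabla\log f\|_2.\qquad\square
$$

## Appendix E. Proof of Theorem 3.4

Put $p=d-k$, and let $\bar x_i$ and $\bar z_i$ be the averages of $x_{ij}$ and $z_{ij}$ over $j$. It suffices to prove (5) for $t>0$.

**Revealing all but one direction.** Write $\mu_i=Ug_i$, where the $g_i\sim N(0,\sigma^2I_k)$ are independent of each other and of $U$. Condition on $g_1,\dots,g_{k-1}$, and choose an orthogonal $k\times k$ matrix $Q$ whose last column is orthogonal to them. Write $UQ=[V\ \ u]$, where $u$ is the last column. This matrix is still Haar distributed, and $P=VV^{\mathsf T}+uu^{\mathsf T}$. For $i<k$, the last coordinate of $Q^{\mathsf T}g_i$ vanishes, so $\mu_i=[V\ \ u]\,Q^{\mathsf T}g_i$ is determined by $V$.

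Condition further on $V$, the noise of the users $i<k$, the estimator's random seed, and all residuals $x_{ij}-\bar x_i=z_{ij}-\bar z_i$. Because the noise is Gaussian, the residuals are independent of $U$, the $g_i$ and the $\bar z_i$. Under this conditioning:

- $u$ is uniform on the unit sphere of the $(p+1)$-dimensional space $\operatorname{col}(V)^\perp$;
- given $u$, the vectors $\bar x_i\sim N(0,\sigma^2P+\tau_iI)$, $i\ge k$, are independent;
- $\hat\Gamma$ is a function of $X=(\bar x_k,\dots,\bar x_n)$.

We prove (5) in this conditional model. Averaging then gives it unconditionally.

**The posterior.** The determinant of $\sigma^2P+\tau_iI$ does not depend on $u$. Its inverse is $\tau_i^{-1}I-\kappa_iP$, where $\kappa_i=\sigma^2/(\tau_i(\sigma^2+\tau_i))$. By Bayes' rule, the density of $u$ given $X$ is

$$
f_X(u)\propto\exp\Big(\frac12\sum_{i\ge k}\kappa_i\langle u,\bar x_i\rangle^2\Big).
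$$

The tangent space of the sphere at $u$ is $\Gamma^\perp$, so

$$
\nabla\log f_X(u)=\sum_{i\ge k}\kappa_i\langle u,\bar x_i\rangle\,(I-P)\bar x_i.
$$

Given $u$, the factors $\langle u,\bar x_i\rangle\sim N(0,\sigma^2+\tau_i)$ and $(I-P)\bar x_i\sim N(0,\tau_i(I-P))$ are all independent and centered. Thus

$$
\mathbb E\|\nabla\log f_X(u)\|_2^2=\sum_{i\ge k}\kappa_i^2(\sigma^2+\tau_i)\,p\tau_i=pJ. \tag{7}
$$

**The success probability.** The dimensions of $\hat\Gamma$ and $\operatorname{col}(V)^\perp$ sum to $d+1$. For each value of $X$, these subspaces therefore share a unit vector $\hat u$, and

$$
\sin^2\theta\ge\|(I-P)\hat u\|_2^2=1-\langle\hat u,u\rangle^2.
$$

Apply Lemma 3.5 to $f_X$ and $\hat u$, and average over $X$. By Cauchy–Schwarz and (7),

$$
\frac{p(1-t^2)}t\Pr[\sin\theta\le t]\le1+\sqrt{pJ},
$$

which is (5).

Finally, (6) is trivial for $t>1/2$. If $t\le1/2$ and $\Pr[\sin\theta\le t]>1/2$, then (5) gives $\frac12<\frac83\,t\max\{1,\sqrt{J/p}\}$, which yields (6). $\square$
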